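# Faster Equivalence Tests for Quantum Random Walks and Hidden Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faigle and Schönhuth showed that equivalence of two hidden Markov processes (HMPs), or of two quantum random walks (QRWs), over an alphabet $\Sigma$ can be decided in $O(|\Sigma|n^4)$ arithmetic operations. Here $n$ is the number of hidden states or the dimension of the quantum state space. The standard test for weighted automata lowers this to $O(|\Sigma|n^3)$.

For QRWs on graphs without parallel edges, we give a deterministic test with $O(n^{7/4}\log n)$ operations and a randomized test with one-sided error and $O(n^{3/2})$ operations. For HMPs that emit from states, we give a deterministic test with $O(n^3+|\Sigma|n^{\omega-1})$ operations, where one may take $\omega=2.38$. If the parameters have a common denominator of $B$ bits, we also decide equivalence of such HMPs deterministically in $\tilde O((n^{\omega+1}+|\Sigma|n^{\omega-1})B)$ bit operations.

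## 1 Introduction

A model class assigns a stochastic process $\Phi(P)$ to each choice of parameters $P$. When $\Phi$ is not injective, comparing $P_1$ with $P_2$ does not reveal whether
$$\Phi(P_1)=\Phi(P_2).$$
Deciding this equality is the *equivalence problem* of the class.

For *hidden Markov processes* the problem goes back to Blackwell and Koopmans [2], and it was solved by Ito, Amari and Kobayashi [10]. A *quantum random walk* [1] also defines a process if its position is measured after every step. Faigle and Schönhuth [8] treated both classes together and obtained a test with $O(|\Sigma|n^4)$ arithmetic operations. For a walk on a $K$-regular graph with vertex set $\Sigma$, their parameter $n=(K|\Sigma|)^2$ is the dimension of the space of self-adjoint matrices on which the walk acts. It is also the number of entries of the evolution operator.

Both problems are instances of the equivalence problem for weighted automata [17, 20]. The best published deterministic bound that we know for it is $O(|\Sigma|n^3)$; see [5], and [12] for the history. Wang, Liu and Ying [23] obtain the same bound for quantum machines. Kiefer, Murawski, Ouaknine, Wachter and Worrell [13] give a randomized test that applies $O(n)$ random combinations of the transition matrices to a vector.

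Our purpose is to go below these bounds. For QRWs, the whole test will cost less than one product of a dense $n\times n$ matrix with a vector. Throughout, $\omega\in(2,5/2]$ is an exponent attained by a recursive bilinear algorithm for matrix multiplication over $\mathbb Q$. One may take $\omega=2.38$ [4]. The notation $\tilde O$ hides polylogarithmic factors.

**Theorem 1.** *Let two hidden Markov models, or two QRW parametrizations, over $\Sigma$ be given as in Section 3. Let $n$ be the larger number of hidden states, or the larger state space dimension. In the quantum case let $K$ be the larger degree and assume $K\le|\Sigma|$, which holds whenever the graphs have no parallel edges.*

*(a) Equivalence of the QRWs can be decided deterministically in*
$$O(nK^3\log n)\subseteq O(n^{7/4}\log n)$$
*arithmetic operations, and by a randomized test with one-sided error in*
$$O(nK^2)\subseteq O(n^{3/2})$$
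*arithmetic operations.*

*(b) Equivalence of the hidden Markov models can be decided deterministically in $O(n^3+|\Sigma|n^{\omega-1})$ arithmetic operations.*

*(c) Suppose that all parameters (for QRWs, their real and imaginary parts) are given as fractions with a common denominator of $B$ bits. Then equivalence can be decided deterministically in*
$$\tilde O\big((n^{\omega+1}+|\Sigma|n^{\omega-1})B\big)$$
*bit operations for hidden Markov models, and in $\tilde O(n^{(7+\omega)/4}B)$ bit operations for QRWs.*

*In (a) and (b), the answer "not equivalent" comes with a word on which the two processes differ.*

**Remark 1.** The older methods can be adapted to the block structure of QRWs described in Section 3.2. Keeping one subspace per vertex, as in the program analyses of Karr [11] and Müller-Olm and Seidl [16], gives $O(nK^4)$. Running the test of [13] block by block gives $O(n|\Sigma|K^\omega)$. For $K=|\Sigma|$ these bounds are $n^2$ and $n^{(5+\omega)/4}$, and part (a) improves both exponents.

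Part (c) should be compared with $\tilde O(|\Sigma|n^4B)$, the cost of running the cubic test modulo sufficiently many small primes.

**Remark 2.** For a fixed alphabet, (b) only matches the cubic bound, and our gain for HMPs is then in (c). That gain concerns deterministic tests: if errors are allowed, computing modulo one random prime is cheaper. Section 5 gives bounds for QRWs with arbitrary $K$, but the exponents in Theorem 1 need $K\le|\Sigma|$.

Several ingredients come from elsewhere. Sums of squares over all words were used by Tzeng [21], by Lyngsø, Pedersen and Nielsen [14], and in [5]. Postponing rank-one updates in order to apply them together is a familiar device; see, for example, [15]. Lemma 2 is a variant of the randomized independence tests and online elimination of Storjohann and Yang [18, 19]. Reduction of the alphabet by linear dependence appears in Darwin and Kiefer [6]. Algorithm 2 is iterative refinement with exact residuals as in Wan [22], a numerical counterpart of Dixon's lifting [7].

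### 1.1 Organization of Sections

Section 2 recalls the classical basis computation. Section 3 puts both model classes into a form to which it applies, and Section 4 collects the costs of the basic operations. Section 5 presents the tests, derives Theorem 1 and ends with two further applications.

## 2 Finitary Random Processes

Put $L=|\Sigma|$. We assume $L\ge2$, since otherwise there is only one process. Write $\Box$ for the empty word. For processes $(X_t)$ and $(Y_t)$, let $p_X(w)$ and $p_Y(w)$ be the probabilities that the output begins with $w\in\Sigma^*$. The processes are *equivalent* if
$$f:=p_X-p_Y$$
vanishes identically. Note that $f(\Box)=0$.

A *forward system* for $f$ consists of a real vector space $V$ of finite dimension $N$, vectors $x_w\in V$ for $w\ne\Box$, linear maps $A_b:V\to V$ for $b\in\Sigma$, and a linear form $\tau$, such that
$$x_{wb}=A_bx_w\qquad\text{and}\qquad f(w)=\tau(x_w)\qquad(w\ne\Box).$$

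The following procedure and its analysis are classical [17, 20].

**Algorithm 1.**

1. Set $W\leftarrow\{0\}$ and $I\leftarrow\emptyset$. Put $\Box$ into a queue.
2. If the queue is empty, output $I$ and stop. Otherwise remove its first word $w$.
3. *Search* for a letter $b$ with $x_{wb}\notin W$. If there is none, go to 2.
4. *Insert* $wb$: set $W\leftarrow W+\mathbb Rx_{wb}$, and add $wb$ to $I$ and to the queue. Go to 3.

**Theorem 2.** *Algorithm 1 performs at most $N$ insertions and $2N+1$ searches. Every word of $I$ has length at most $N$. The processes are equivalent if and only if $f$ vanishes on $I$.*

*Proof.* Each insertion raises $\dim W$. Each search either leads to an insertion or finishes a word of $I\cup\{\Box\}$. This set is closed under prefixes, which bounds the lengths.

On termination, $W=\operatorname{span}\{x_w:w\in I\}$ contains every $x_b$, and every $A_bx_w$ with $w\in I$. So $W$ is invariant under all $A_b$ and contains all $x_w$. Hence $f=0$ if and only if $\tau$ vanishes on $W$, that is, if and only if $f$ vanishes on $I$. $\diamond$

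## 3 Parametrizations and the Equivalence Problem

### 3.1 Hidden Markov Processes

A *hidden Markov model* has an initial distribution $\pi$, a row-stochastic transition matrix $M$, and a row-stochastic emission matrix $E$ whose columns $e_b$ are indexed by $\Sigma$. In state $i$ it emits $b$ with probability $E_{ib}$ and then moves according to $M$. Thus
$$p(a_1\dots a_t)=\pi^T\operatorname{diag}(e_{a_1})\,M\operatorname{diag}(e_{a_2})\cdots M\operatorname{diag}(e_{a_t})\,\mathbf 1 .$$

Given two models, we take the disjoint union of their $N\le2n$ states. From now on,
$$M=M_X\oplus M_Y,\qquad E=\begin{pmatrix}E_X\\E_Y\end{pmatrix},\qquad \eta=\begin{pmatrix}\pi_X\\-\pi_Y\end{pmatrix}.$$
Let $\circ$ denote the entrywise product. A forward system on $\mathbb R^N$ is given by $\tau(x)=\mathbf 1^Tx$ and
$$x_{wb}=e_b\circ y_w,\qquad\text{where }y_\Box=\eta\text{ and }y_w=M^Tx_w\text{ for }w\neq\Box. \tag{1}$$

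### 3.2 Quantum Random Walks

Following [8], a *QRW parametrization* consists of a directed $K$-regular graph on $\Sigma$, a unitary operator $U$ on $\mathbb C^{KL}$, and a unit vector $\psi$. Coordinates correspond to edges. Let $P_a$ project onto the $K$ edges leaving $a$. Then
$$p(a_1\dots a_t)=\|(P_{a_t}U)\cdots(P_{a_1}U)\psi\|^2 .$$
As in [8], no further condition is imposed on $U$.

Now let two parametrizations with degrees $K_X,K_Y$ be given, and put
$$K=\max\{K_X,K_Y\},\qquad \kappa=K_X+K_Y\le 2K,\qquad d=\kappa^2,\qquad n=L^2K^2 .$$
Cut the operators and vectors into blocks indexed by vertices, and set
$$U_{ba}=(U_X)_{ba}\oplus(U_Y)_{ba}\in\mathbb C^{\kappa\times\kappa},\qquad \varphi_a=(U_X\psi_X)_a\oplus(U_Y\psi_Y)_a\in\mathbb C^\kappa .$$
For a word $w$ ending in $a$, define $\varphi_{wb}=U_{ba}\varphi_w$. Let $Q_w=\varphi_w\varphi_w^*$ and $J=\mathrm{Id}_{K_X}\oplus(-\mathrm{Id}_{K_Y})$. The projection $P_a$ leaves only block $a$, so
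$$f(w)=\varphi_w^*J\varphi_w=\operatorname{tr}(JQ_w).$$

Let $\mathcal H$ be the $d$-dimensional real space of self-adjoint $\kappa\times\kappa$ matrices, and define
$$T_{ba}:\mathcal H\to\mathcal H,\qquad Q\mapsto U_{ba}QU_{ba}^* .$$
We obtain a forward system on $V=\mathcal H^\Sigma$, with $N=Ld$, as follows. The vector $x_w$ has $Q_w$ in the component of the last letter of $w$ and is zero elsewhere. The map $A_b$ sends $(Q^{(a)})_a$ to the vector with $\sum_aT_{ba}Q^{(a)}$ in component $b$ and zero elsewhere. Finally, $\tau((Q^{(a)})_a)=\sum_a\operatorname{tr}(JQ^{(a)})$.

Each $x_w$ lies in a single component. Throughout Algorithm 1 we therefore have $W=\bigoplus_bW_b$ with $W_b\subseteq\mathcal H$, and
$$x_{wb}\in W\iff Q_{wb}\in W_b .$$
In particular, at most $d$ inserted words end in any given letter. We write
$$S(a)=\{b:U_{ba}\ne0\},\qquad m=\sum_a|S(a)|\le L^2 .$$
Each $S(a)$ is nonempty by unitarity. The blocks, the sets $S(a)$ and the vectors $\varphi_a$ are obtained from the input in $O(n)$ operations.

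### 3.3 The Equivalence Problem

By Theorem 2, it suffices to run Algorithm 1 and evaluate $f$ on $I$. The expensive step is the search, which ordinarily performs one elimination per letter. For parts (a) and (b) of Theorem 1 we make the search cheaper. For part (c) we use only the bound on the length of a distinguishing word.

## 4 Computing with Forward Vectors

Inputs are rational, or have rational real and imaginary parts. Except in statements about bit operations, arithmetic operations, comparisons and drawing a random integer have unit cost. A word is stored as its last letter and a pointer to the preceding prefix.

We use the following standard facts, where $s\le t$.

- An $s\times t$ matrix can be multiplied by a $t\times s$ matrix, and an $s\times s$ matrix by an $s\times t$ matrix, in $O(ts^{\omega-1})$ operations. For integer entries of $B$ bits this takes $\tilde O(ts^{\omega-1}B)$ bit operations.
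- A nonsingular $s\times s$ matrix can be inverted in $O(s^\omega)$ operations [3].
- A maximal linearly independent set of columns of an $s\times t$ matrix can be found in $O(ts^{\omega-1})$ operations [9].

The coordinate vector $[Q]\in\mathbb R^d$ of $Q\in\mathcal H$ lists the diagonal entries of $Q$ and the real and imaginary parts of the entries above the diagonal. We use the inner product $\langle Z,Q\rangle=\operatorname{tr}(ZQ)$ and its norm. In these coordinates the inner product is diagonal, with weights $1$ and $2$.

**Lemma 1.** *Let $Z\in\mathcal H$ and $a,b\in\Sigma$.*

1. *The matrix $T_{ba}Z$, and the coefficients of the linear form $Q\mapsto\langle Z,T_{ba}Q\rangle$, can be computed in $O(\kappa^\omega)\subseteq O(d^{\omega-1})$ operations.*
2. *If $w$ ends in $a$ and $\varphi_w$ is known, then $\varphi_{wb}$, $Q_{wb}=T_{ba}Q_w$, $f(wb)$ and $\langle Z,Q_{wb}\rangle$ can be computed in $O(d)$ operations.*

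*Proof.* We have $\langle Z,T_{ba}Q\rangle=\langle U_{ba}^*ZU_{ba},Q\rangle$. Each task in 1 therefore needs two products of $\kappa\times\kappa$ matrices. Also $\kappa^\omega\le\kappa^{2\omega-2}=d^{\omega-1}$. For 2, one matrix-vector product gives $\varphi_{wb}$. An outer product and two inner products give the rest. $\diamond$

## 5 Equivalence Tests

### 5.1 Quantum Random Walks: A Deterministic Test

For $a\in\Sigma$ and $C\subseteq S(a)$, consider the quadratic form
$$h_{a,C}(Q)=\sum_{b\in C}\operatorname{dist}(T_{ba}Q,W_b)^2 .$$
If $w$ ends in $a$, then
$$h_{a,C}(Q_w)>0\iff Q_{wb}\notin W_b\text{ for some }b\in C. \tag{2}$$
One evaluation thus tests all letters of $C$ together.

A single insertion can change these forms at every vertex $a$. We therefore postpone the changes and apply them in groups of $d$. In the meantime, each postponed change costs only $O(d)$ per evaluation, because $Q_w$ has rank one.

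**Proposition 1.** *For arbitrary degrees, equivalence of two QRWs can be decided deterministically in*
$$O\big(n+(md^\omega+Ld^3)\log L\big)$$
*arithmetic operations.*

*Proof.* We implement Algorithm 1. When a word $wb$ is inserted, we compute the component $Z\ne0$ of $Q_{wb}$ orthogonal to the old space $W_b$. We call $(b,Z)$ a *record* and store it together with $\|Z\|^2$. The records with letter $b$ form an orthogonal basis of $W_b$. So the Gram–Schmidt step for a new record costs $O(d^2)$, and all records together cost $O(Ld^3)$. No square roots are needed.

By the Pythagorean theorem,
$$h_{a,C}(Q)=\sum_{b\in C}\|T_{ba}Q\|^2-\sum_{\substack{\text{records }(b,Z)\\ b\in C}}\frac{\langle Z,T_{ba}Q\rangle^2}{\|Z\|^2}. \tag{3}$$

For each $a$, build a balanced binary tree whose leaves are the letters of $S(a)$. Identify a node with the set $C$ of leaves below it. The node stores a symmetric $d\times d$ matrix $H_{a,C}$ and a list $\mathcal L_{a,C}$ of fewer than $d$ pointers to records. We maintain the identity
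$$h_{a,C}(Q)=[Q]^TH_{a,C}[Q]-\sum_{(b,Z)\in\mathcal L_{a,C}}\frac{\langle Z,T_{ba}Q\rangle^2}{\|Z\|^2}\qquad(Q\in\mathcal H). \tag{4}$$

*Step 1: Initialization.* Initially there are no records, and all lists are empty. At a leaf $b$, compute the matrix of $T_{ba}$ by $d$ applications of Lemma 1(1). One further matrix product gives the matrix of the form $\|T_{ba}Q\|^2$. At an inner node, add the matrices of its children. The trees have $O(m)$ nodes in all, so this costs $O(md^\omega)$.

*Step 2: Updates.* Suppose a record $(b,Z)$ is created. For every $a$ with $b\in S(a)$, append it to the lists on the path from the leaf $b$ to the root of the tree of $a$. By (3), this preserves (4).

When a list $\mathcal L_{a,C}$ reaches length $d$, we empty it as follows. Let its records be $(b_i,Z_i)$ for $1\le i\le d$. Form the $d\times d$ matrix $R$ whose $i$th row represents $Q\mapsto\langle Z_i,T_{b_ia}Q\rangle$, and set
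$$H_{a,C}\leftarrow H_{a,C}-R^T\operatorname{diag}\big(\|Z_1\|^{-2},\dots,\|Z_d\|^{-2}\big)R .$$
This preserves (4) and costs $O(d^\omega)$, by Lemma 1(1).

Each letter has at most $d$ records. Hence $O(md\log L)$ pointers are appended during the whole run, and lists are emptied $O(m\log L)$ times. All updates together cost $O(md^\omega\log L)$.

*Step 3: Searches.* For $w=\Box$, we simply insert all letters $b$ with $\varphi_b\ne0$. Now let $w$ end in $a$. Letters outside $S(a)$ give $Q_{wb}=0$ and can be ignored.

At any node, (4) can be evaluated at $Q_w$ in $O(d^2)$ operations. Indeed, the first term costs $O(d^2)$, and each of the fewer than $d$ remaining terms costs $O(d)$ by Lemma 1(2).

Evaluate at the root. If the value is zero, then by (2) there is no suitable letter. Otherwise descend, always to a child with positive value. Such a child exists because the value at a node is the sum of the values at its children. By (2), the leaf reached is a letter $b$ with $Q_{wb}\notin W_b$.

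A search thus costs $O(d^2\log L)$. By Theorem 2 there are $O(Ld)$ searches, with total cost $O(Ld^3\log L)$. Finally, we evaluate $f$ on $I$ by Lemma 1(2) and apply Theorem 2. $\diamond$

### 5.2 Quantum Random Walks: A Randomized Test

With randomness, one linear form vanishing on $W_b$ can take the place of a membership test. This form must be renewed after each insertion at $b$.

Let $r_1,\dots,r_d$ be linear forms on $\mathcal H$, and let vectors $v_1,v_2,\dots\in\mathcal H$ arrive one at a time. Put $z_1=r_1$. As long as $z_i(v_i)\ne0$ for all $i<j\le d$, define $z_j$ by
$$z_j\in r_j+\operatorname{span}\{r_1,\dots,r_{j-1}\},\qquad z_j(v_1)=\dots=z_j(v_{j-1})=0. \tag{5}$$
The matrix $(z_i(v_l))_{i,l<j}$ is triangular with nonzero diagonal. It arises from $(r_i(v_l))_{i,l<j}$ by invertible row operations. The latter matrix is therefore nonsingular, and (5) has exactly one solution. We put $z_{d+1}=0$.

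**Proposition 2.** *For arbitrary degrees and any $0<\delta<1$, there is a randomized test for equivalence of two QRWs that uses*
$$O(n+md^2+Ld^\omega)$$
*arithmetic operations and draws random integers from $\{1,\dots,\lceil Ld/\delta\rceil\}$. It always accepts equivalent walks. For inequivalent walks it returns a distinguishing word with probability at least $1-\delta$.*

*Proof.* Since $W$ only grows, lines 3 and 4 of Algorithm 1 can be carried out by a single scan of the letters in a fixed order. We scan $\Sigma$ if $w=\Box$, and $S(a)$ if $w$ ends in $a$. Call this the *exact run*.

For each letter $b$, choose forms $r_1,\dots,r_d$ with independent uniform coefficients from the stated range. The *randomized run* changes only the membership test. If $v_1,\dots,v_{j-1}$ have been inserted into $W_b$, it inserts a candidate $Q_{wb}$ exactly when $z_j(Q_{wb})\ne0$. The candidate then becomes $v_j$. At the end, the run returns a word of $I$ with $f(w)\ne0$ if there is one, and accepts otherwise. Equivalent walks are clearly accepted.

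In every run, at most $d$ vectors are inserted per letter. There are consequently at most $L+md$ candidates, and each costs $O(d)$ by Lemma 1(2). By Lemma 2 below, the forms $z_j$ cost $O(d^\omega)$ per letter. This proves the time bound.

To bound the error, fix a letter $b$ and let $v_1,\dots,v_s$ be the vectors inserted into $W_b$ by the exact run. They are linearly independent and do not depend on the random choices. Define the $z_j$ from this sequence.

Condition on $r_1,\dots,r_{j-1}$, and assume that $z_i(v_i)\ne0$ for all $i<j$. Since $(r_i(v_l))_{i,l<j}$ is nonsingular, there is a unique
$$\tilde v_j\in v_j+\operatorname{span}\{v_1,\dots,v_{j-1}\}$$
on which $r_1,\dots,r_{j-1}$ vanish. It is nonzero and does not depend on $r_j$. By (5),
$$z_j(v_j)=z_j(\tilde v_j)=r_j(\tilde v_j).$$
This number is zero with probability at most $\delta/(Ld)$. So with probability at least $1-\delta$, we have $z_j(v_j)\ne0$ for all letters and all $j$.

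In that event the two runs agree, by induction on the candidates. A candidate in $W_b$ is rejected by both, because the current form vanishes on $W_b$. A candidate outside $W_b$ is the next vector $v_j$ of the exact run and is inserted by both. Theorem 2 completes the proof. $\diamond$

**Lemma 2.** *The forms (5) can be computed in $O(d^\omega)$ operations in total, in such a way that $z_j$ is available before $v_j$ arrives.*

*Proof.* We use recursion on intervals $[i,j]\subseteq[1,d]$. The call for $[i,j]$ receives, for each $l\in[i,j]$, a form in $r_l+\operatorname{span}\{r_1,\dots,r_{i-1}\}$ that vanishes on $v_1,\dots,v_{i-1}$. The first call receives $r_1,\dots,r_d$. If $i=j$, the received form is $z_i$, so the call outputs it and waits for $v_i$.

Otherwise split the interval in the middle. Let $R_1$ and $R_2$ have the forms of the two halves as rows. Run the first half on $R_1$, and let $P$ have the vectors that arrive during this call as columns.

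The forms output by that call are combinations of the rows of $R_1$. Their values on the columns of $P$ make up a triangular matrix with nonzero diagonal. Hence $R_1P$ is nonsingular. Run the second half on
$$R_2-(R_2P)(R_1P)^{-1}R_1 .$$
These rows vanish on the columns of $P$ and on all earlier vectors, and they lie in the required cosets.

Apart from its subcalls, a call on an interval of length $s$ costs $O(ds^{\omega-1})$. Since $\omega>2$, the total is
$$O\Big(\sum_{l\ge0}2^l\,d\,(d/2^l)^{\omega-1}\Big)=O(d^\omega).$$
If fewer than $d$ vectors arrive, the recursion simply stops early. $\diamond$

### 5.3 Hidden Markov Processes

Here the sum over all letters depends on the emissions only through one fixed Gram matrix.

**Proposition 3.** *Equivalence of two hidden Markov models can be decided deterministically in $O(n^3+Ln^{\omega-1})$ arithmetic operations.*

*Proof.* Choose a set $\Sigma_0$ of at most $N$ letters whose columns span the column space of $E$. If $L\le N$, take all letters. Otherwise the choice costs $O(LN^{\omega-1})$. Let $E_0$ consist of these columns, and compute $\Gamma_0=E_0E_0^T$ in $O(N^3)$ operations. By (1), $x_{wb}$ is linear in $e_b$, so searches may be restricted to $\Sigma_0$.

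During Algorithm 1, maintain the orthogonal projector $\Pi$ onto $W^\perp$. Inserting a vector $x$ replaces $\Pi$ by $\Pi-zz^T/(z^Tz)$, where $z=\Pi x$. This costs $O(N^2)$.

For a search from $w$, compute $y=y_w$ and put $\Delta=\operatorname{diag}(y)$. The matrix $F=\Pi\Delta E_0$ has columns $\Pi x_{wb}$ for $b\in\Sigma_0$. We need a nonzero column of $F$, and we find one without forming $F$. The diagonal entries of $F(\Delta E_0)^T=\Pi\Delta\Gamma_0\Delta$ are
$$\gamma_i=y_i\sum_j\Pi_{ij}\,y_j\,(\Gamma_0)_{ji},$$
and all of them can be computed in $O(N^2)$ operations. Since $\Pi=\Pi^T=\Pi^2$,
$$\sum_i\gamma_i=\operatorname{tr}(\Pi\Delta\Gamma_0\Delta\Pi)=\operatorname{tr}(FF^T).$$

If all $\gamma_i$ vanish, then $F=0$ and there is no suitable letter. If $\gamma_i\ne0$, then row $i$ of $F$ is nonzero. Computing this one row costs $O(N^2)$, and any nonzero entry in it identifies a letter $b$ with $x_{wb}\notin W$.

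Theorem 2 bounds the number of searches and insertions by $O(N)$, and $N\le2n$. $\diamond$

### 5.4 Tests with Short Integers

After suitable scaling, the sums $\sum_{|w|=t+1}f(w)^2$ become nonnegative integers of the form $s_t=\lambda\Psi^tg$. Here $\Psi$ is an integer square matrix, $g$ an integer column vector and $\lambda$ an integer row vector.

The bit length of $\Psi^tg$ grows with $t$. To avoid this growth, we generate the digits of a single weighted sum of all the $s_t$. Nonnegativity ensures that its terms cannot cancel.

Write $\|\cdot\|_\infty$ for the maximum norm and the operator norm that it induces. Let $\rho\ge2$ be a power of two with
$$\|\Psi\|_\infty\le\rho,\qquad\|g\|_\infty\le\rho,\qquad\sum_i|\lambda_i|\le\rho. \tag{6}$$

**Algorithm 2.**

1. Set $D\leftarrow4\rho^2$, $r\leftarrow g$ and $c\leftarrow0$.
2. Repeat $4N+4$ times:
   - Set $u\leftarrow\lfloor r/(4\rho)\rfloor$, entry by entry.
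   - Set $r\leftarrow\rho r-Du+\Psi u$ and $c\leftarrow\rho c+\lambda u$.
   - If $|c|>3\rho$, output **nonzero** and stop.
3. Output **zero**.

**Proposition 4.** *Let all parameters be given with a common denominator $q$ of $B$ bits. Equivalence can be decided deterministically within the following numbers of bit operations.*

1. *For hidden Markov models with $\nu$ nonzero transition probabilities in all:*
$$\tilde O\big((n\min\{n^\omega,n\nu\}+Ln^{\omega-1})B\big).$$
2. *For QRWs of arbitrary degrees: $\tilde O(L^3K^{4+\omega}B)$.*

*Proof.* In each case we construct integer data $\Psi,g,\lambda$ such that $s_t$ is a positive multiple of $\sum_{|w|=t+1}f(w)^2$ and $\log\rho=O(B+\log n)$. If the processes are equivalent, all $s_t$ vanish. If not, Theorem 2 gives $s_t>0$ for some $t<N$. By Lemma 3 below, Algorithm 2 then decides equivalence with $O(N)$ applications of $\Psi$ and $\lambda$ to vectors with entries of $O(B+\log n)$ bits.

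Ad 1. The arrays $\hat M=qM$, $\hat\eta=q\eta$ and $\Gamma=q^2EE^T$ are integral. The entries of $\Gamma$ lie in $[0,q^2]$, since the rows of $E$ are probability vectors. Regard $N\times N$ matrices $G$ as vectors and define
$$g=\Gamma\circ\hat\eta\hat\eta^T,\qquad \Psi G=\Gamma\circ(\hat M^TG\hat M),\qquad \lambda G=\mathbf 1^TG\mathbf 1 .$$
For every vector $y$ we have $\sum_b(e_b\circ y)(e_b\circ y)^T=(EE^T)\circ yy^T$. With (1), induction gives
$$\Psi^tg=q^{4t+4}\sum_{|w|=t+1}x_wx_w^T,\qquad s_t=q^{4t+4}\sum_{|w|=t+1}f(w)^2 .$$
Condition (6) holds for the least power of two $\rho\ge N^2q^4$.

Computing $\Gamma$ costs $\tilde O((N+L)N^{\omega-1}B)$ bit operations. An iteration needs two matrix products with $\hat M$ or its transpose, and $O(N^2)$ further operations. Using fast or sparse multiplication, it costs $\tilde O(\min\{N^\omega,N\nu\}B)$; note that $\nu\ge N$. There are $O(N)$ iterations and $N\le2n$, which gives the bound.

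Ad 2. Let $\hat T_{ba}$ be the coordinate matrix of $q^2T_{ba}$. It is integral, with entries of absolute value at most $2q^2$. The vector $q^4[Q_a]$ is integral, with entries of absolute value at most $q^4$. On families $G=(G_a)_{a\in\Sigma}$ of $d\times d$ matrices, define
$$g_a=q^8[Q_a][Q_a]^T,\qquad(\Psi G)_b=\sum_a\hat T_{ba}G_a\hat T_{ba}^T,\qquad\lambda G=\sum_a[J]^TG_a[J].$$
By induction, $(\Psi^tg)_b$ is the sum of $q^{4t+8}[Q_w][Q_w]^T$ over the words $w$ of length $t+1$ ending in $b$. As $J$ is diagonal, $[J]^T[Q_w]=f(w)$. Hence
$$s_t=q^{4t+8}\sum_{|w|=t+1}f(w)^2 .$$
Condition (6) holds for the least power of two $\rho\ge4Ld^2q^8$.

To compute $\hat T_{ba}G_a\hat T_{ba}^T$, apply $\hat T_{ba}$ to $d$ columns and then to $d$ rows. Each application is the map $Q\mapsto(qU_{ba})Q(qU_{ba})^*$, so it takes two products of $\kappa\times\kappa$ matrices over the Gaussian integers. An iteration therefore costs $\tilde O(L^2d\kappa^\omega B)$ bit operations, and there are $O(Ld)$ iterations. $\diamond$

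**Lemma 3.** *Assume (6), and that $s_t=\lambda\Psi^tg\ge0$ for all $t\ge0$. If all $s_t$ vanish, Algorithm 2 outputs* **zero**. *If $s_t>0$ for some $t<N$, it outputs* **nonzero**. *The number $c$ and the entries of $r$ and $u$ always have $O(\log\rho)$ bits.*

*Proof.* Let $r_j,c_j$ be the values after $j$ iterations, and let $u_j=\lfloor r_j/(4\rho)\rfloor$.

We claim that $\|r_j\|_\infty\le2D$. This holds for $j=0$. If it holds for $j$, then $\|u_j\|_\infty\le2\rho$. The entries of
$$\rho r_j-Du_j=D\big(r_j/(4\rho)-u_j\big)$$
lie in $[0,D)$. Hence $\|r_{j+1}\|_\infty\le D+2\rho^2\le2D$, which proves the claim. Moreover, $|c|\le3\rho$ before each iteration, so $|c|\le5\rho^2$ after it. The statement about bit lengths follows.

Put $\Theta=D\cdot\mathrm{Id}-\Psi$. Since $\|\Psi\|_\infty\le\rho<D$,
$$\Theta^{-1}=\sum_{t\ge0}D^{-t-1}\Psi^t,\qquad\|\Theta^{-1}\|_\infty\le\frac1{D-\rho}.$$
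The numbers $\sigma_j=\lambda\Theta^{-1}r_j$ therefore satisfy
$$\sigma_0=\sum_{t\ge0}s_tD^{-t-1},\qquad|\sigma_j|\le\frac{2\rho D}{D-\rho}<3\rho .$$
From $r_{j+1}=\rho r_j-\Theta u_j$ we get $\sigma_{j+1}=\rho\sigma_j-\lambda u_j$. Together with $c_{j+1}=\rho c_j+\lambda u_j$ and $c_0=0$, this yields
$$c_j+\sigma_j=\rho^j\sigma_0 .$$

If all $s_t$ vanish, then $|c_j|=|\sigma_j|<3\rho$ for all $j$, and the output is **zero**.

If $s_t>0$ for some $t<N$, then $s_t\ge1$. Nonnegativity and $D\le\rho^4$ give $\sigma_0\ge D^{-N}\ge\rho^{-4N}$. Unless the algorithm has already output **nonzero**, it reaches
$$c_{4N+4}>\rho^4-3\rho>3\rho$$
and does so then. $\diamond$

### 5.5 Summary

*Proof of Theorem 1.* In the quantum case we have $m\le L^2$, $d\le4K^2$ and $n=L^2K^2$. The assumption $K\le L$ gives $K\le n^{1/4}$. Since $\omega\le5/2$,
$$md^\omega+Ld^3=O(L^2K^5+LK^6)=O(nK^3)$$
and
$$md^2+Ld^\omega=O(L^2K^4+LK^5)=O(nK^2).$$
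So Propositions 1 and 2 give (a). Part (b) is Proposition 3. All three tests reject only after finding a word $w\in I$ with $f(w)\ne0$.

Part (c) follows from Proposition 4, because
$$L^3K^{4+\omega}=n^{3/2}K^{1+\omega}\le n^{(7+\omega)/4}.\qquad\diamond$$

#### Local Walks

Suppose that both evolution operators are local, as in [1]: in one step, amplitude stays at its vertex or moves to an out-neighbour. Then $m\le(2K+1)L$. If the operators are given by their nonzero blocks, the preparation in Section 3.2 costs $O(md)$ instead of $O(n)$. Propositions 1 and 2 then give
$$O(|\Sigma|K^6\log|\Sigma|)\qquad\text{and}\qquad O(|\Sigma|K^5)$$
operations for the deterministic and the randomized test, respectively.

#### Probabilistic Automata

Algorithm 2 also applies when each letter has its own unrestricted transition matrix.

**Corollary 1.** *Let two probabilistic automata, or more generally two $\mathbb Q$-weighted automata, have at most $n$ states each. Suppose that their weights are given with a common denominator, and that it and all numerators have at most $B$ bits. Then equivalence can be decided deterministically in $\tilde O(|\Sigma|n^{\omega+1}B)$ bit operations.*

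*Proof.* Take the difference automaton and clear denominators. We must decide whether $\alpha A_{a_1}\cdots A_{a_t}\beta$ vanishes for all words, where the data are integral and of dimension $N\le2n$. If it does not, there is a witness of length less than $N$ [13, Proposition 3.1].

Put $g=\beta\beta^T$, $\Psi G=\sum_aA_aGA_a^T$ and $\lambda G=\alpha G\alpha^T$. Then $s_t$ is the sum of the squared values on words of length $t$. Condition (6) holds with $\log\rho=O(B+\log(n|\Sigma|))$, and one application of $\Psi$ takes $2|\Sigma|$ matrix products. Lemma 3 gives the result. $\diamond$

### 5.6 Concluding Remarks

For QRWs on graphs without parallel edges, equivalence can be decided with a number of arithmetic operations that is subquadratic in the dimension of the state space. The tests use two properties of these walks: each measurement confines the state to one vertex, and the state remains pure.

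We do not know whether the exponent $3/2$ can be attained by a deterministic test, or whether a subquadratic test exists when the alphabet is fixed and parallel edges are allowed. For hidden Markov models with a fixed alphabet and $O(n)$ transitions, Proposition 4 gives $\tilde O(n^3B)$ bit operations. We leave open whether a deterministic test achieves this for dense models.
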